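\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}

\def\a{\alpha}
\def\w{\omega}
\def\T{\mathcal T}
\def\R{\mathbb R}
\def\by{\bar y}
\def\bu{\bar u}
\def\hy{\hat y}
\def\hu{\hat u}
\def\VN{\underline V_N}
\def\hf{\hfill$\Box$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title[Near optimal controls from LP approximations]{Near Optimal Controls from Linear Programming Approximations of Discounted Problems in Discrete Time: Convergence and Worst-Case Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaitsgory, Parkinson and Shvartsman showed that a semi-infinite linear programming (LP) approximation of a deterministic discounted optimal control problem in discrete time yields a near optimal feedback. Their hypotheses include uniqueness of the optimal occupational measure and regularity of the approximate feedbacks. We show that this feedback can fail without the latter, and we construct another control from the atoms of a solution of the same LP problem. It is asymptotically optimal under one semicontinuity condition on the constraints. The condition follows from the earlier hypotheses, and it holds if the admissible control sets vary continuously or the control space is finite. For Lipschitz data and constraints we obtain explicit rates. Among the rules that choose the first control from the LP solutions and the data at the initial state, the construction has, up to a constant factor, the least worst-case error over Lipschitz problems on a cube, for every space of test functions. No such rule works for all problems if the semicontinuity condition is dropped.
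\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

A deterministic infinite horizon discounted optimal control problem in discrete time can be restated as an infinite dimensional linear programming (LP) problem over occupational measures \cite{GPS1}. Gaitsgory, Parkinson and Shvartsman \cite{GPS} kept $N$ constraints of this problem and used a dual solution of the truncated problem to define a feedback. Their convergence theorem \cite[Theorem 4.1]{GPS} gives no rate, and its main hypotheses concern the feedbacks being constructed rather than the data. Here we build a different control from the same truncated problem, prove its convergence under weaker hypotheses, and find the order of its worst-case error for Lipschitz problems.

Convergence of the optimal values of such approximations is well studied (see, e.g., \cite{dFVR}, \cite{Kam}, \cite{KHJ2}, \cite{STL}, \cite{Wei}). Less is known about the controls. The dual rule of \cite{GPS} appears in continuous time in \cite{HLS} and \cite{GRT}, and it is still described as a heuristic in \cite[Section 5.1]{KTO}. Its loss is bounded in \cite{dFVR} and \cite{JP} by the error in the value function, measured along the trajectories of the feedback itself or in a Sobolev norm. An LP problem posed for one initial state need not make these errors small. Convergent controllers for input-affine systems in continuous time are obtained in \cite{KHJ1} from a different hierarchy, with the cost averaged over initial states. For finite Markov decision processes, a policy read off from a relaxed primal solution can be suboptimal unless a coherence condition holds \cite{BN}.

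We work with the system
\begin{equation}\label{sys}
y(t+1)=f(y(t),u(t)),\quad y(0)=y_0,\quad y(t)\in Y,\quad u(t)\in U(y(t)),
\end{equation}
where $t\in\T:=\{0,1,\dots\}$, and with the problem
\begin{equation}\label{oc}
V(y_0):=\min J,\qquad J:=\sum_{t=0}^\infty\a^tg(y(t),u(t)),\qquad \a\in(0,1).
\end{equation}
The minimum is over the \emph{admissible processes}, that is, the solutions of \eqref{sys}. The set $Y\subset\R^m$ is compact, $|\cdot|$ is a norm on $\R^m$, and $U(\cdot)$ is an upper semicontinuous map with compact values in a compact metric space $(U_0,d)$. The functions $f:Y\times U_0\to\R^m$ and $g:Y\times U_0\to\R$ are continuous. Put
\[
A(y):=\{u\in U(y)\mid f(y,u)\in Y\},\qquad G:=\{(y,u)\mid y\in Y,\ u\in A(y)\}.
\]
The set $G$ is compact. As in \cite{GPS}, the following is assumed throughout.

\medskip
ASSUMPTION I: \emph{$A(y)\ne\emptyset$ for all $y\in Y$.}
\medskip

Then optimal processes exist, $V$ is bounded and lower semicontinuous, and $\min_{u\in A(y)}R_V(y,u)=0$ for all $y$ (see \cite{GPS1}), where
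\[
R_h(y,u):=g(y,u)+\a h(f(y,u))-h(y).
\]

Let $D_1\subset D_2\subset\dots$ be subspaces of $C(Y)$ (the \emph{test spaces}) that contain the constants, have a dense union, and satisfy $\dim D_N\le N$. Let $W_N$ be the set of probability measures $\gamma$ on $G$ such that
\begin{equation}\label{WN}
\int_G\big[\a\psi(f(y,u))-\psi(y)+(1-\a)\psi(y_0)\big]\,d\gamma=0\qquad\forall\,\psi\in D_N.
\end{equation}
The truncated LP problem and its dual are
\begin{gather}
\VN:=\frac1{1-\a}\min_{\gamma\in W_N}\int_Gg\,d\gamma,\label{P}\\
\sup\{\psi(y_0)\mid\psi\in D_N,\ R_\psi\ge0\text{ on }G\}.\label{D}
\end{gather}
Given a solution $\psi^N$ of \eqref{D}, the feedback of \cite{GPS} is
\begin{equation}\label{greedy}
y\mapsto\argmin_{u\in A(y)}\{g(y,u)+\a\psi^N(f(y,u))\}.
\end{equation}
Theorem 4.1 of \cite{GPS} states that its controls, trajectory and cost converge to those of an optimal process $(\by,\bu)$ under two groups of hypotheses:
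\begin{itemize}
\item[(H1)] $f$ and $g$ are Lipschitz, the closure of the reachable set has nonempty interior, and the infinite dimensional LP problem (\eqref{P} with $C(Y)$ in place of $D_N$) has a unique solution;
\item[(H2)] there are balls $Q_t$ centered at $\by(t)$ on which \eqref{greedy} is single-valued and Lipschitz, uniformly in $N$ and $t$, and for large $N$ the closed loop trajectory lies in $Q_t$ at every time $t$.
\end{itemize}

Our results are arranged in four sections. In Section \ref{s2} we construct the new control and prove its convergence (Theorem \ref{T1}). Hypotheses (H1) and (H2) are replaced by one weaker condition, Assumption II, which requires neither uniqueness, Lipschitz continuity nor controllability. In Section \ref{s3} we assume that $A(\cdot)$ is continuous and obtain stationary feedbacks with an error bound for each $N$ (Theorem \ref{T2}). Section \ref{s4} contains a scalar example that satisfies (H1) and in which \eqref{greedy} fails for polynomial test functions of every degree $\ge2$. Section \ref{s5} concerns all rules that choose the first control from the LP solutions and the data at $y_0$. For Lipschitz problems on a cube, no such rule improves our worst-case bound by more than a constant factor (Theorem \ref{T3}). No such rule is convergent under Assumption I alone (Theorem \ref{T4}).

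We end this section with facts needed later. The set of sequences in $G$ is sequentially compact for pointwise convergence, and $J$ is continuous on it. For any bounded $h:Y\to\R$ and any admissible process, telescoping gives
\begin{equation}\label{tel}
J=h(y_0)+\sum_{t=0}^\infty\a^tR_h(y(t),u(t)).
\end{equation}
Hence $R_h\ge0$ on $G$ implies $h\le V$. If, in addition, $R_h(y,\cdot)$ has a zero in $A(y)$ for each $y$, then $h=V$. The next proposition is essentially contained in \cite[Section 4]{GPS}.

\begin{proposition}\label{P1}
{\rm(i)} $\VN\le V(y_0)$, and the value of \eqref{D} equals $\VN$.

{\rm(ii)} If $\psi$ solves \eqref{D}, then $\gamma\in W_N$ solves \eqref{P} if and only if it is supported in $\{R_\psi=0\}$.

{\rm(iii)} Problem \eqref{P} has a solution of the form
\begin{equation}\label{atoms}
\gamma^N=\sum_{j=1}^K\beta_j\delta_{(y_j,u_j)},\qquad\beta_j>0,\quad (y_j,u_j)\in G,\quad K\le N+1.
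\end{equation}
\end{proposition}

{\bf Proof.} The set $W_N$ is weak$^*$ compact and contains the occupational measure $(1-\a)\sum_t\a^t\delta_{(y(t),u(t))}$ of every admissible process. So \eqref{P} has a solution and $\VN\le V(y_0)$. The minimax theorem, applied to $\int R_\psi\,d\gamma+(1-\a)\psi(y_0)$, gives
\[
(1-\a)\VN=\sup_{\psi\in D_N}\big\{\min_GR_\psi+(1-\a)\psi(y_0)\big\}.
\]
This is the max-min form of the dual used in \cite{GPS}. Adding a constant to $\psi$ does not change the expression in braces, and the constant can be chosen so that $\min_GR_\psi=0$. This proves (i). Statement (ii) follows from (i) and the equality $\int R_\psi\,d\gamma=\int g\,d\gamma-(1-\a)\psi(y_0)$ for $\gamma\in W_N$. For (iii), apply Carath\'eodory's theorem to the vector formed by $g$ and the at most $N-1$ nontrivial integrands in \eqref{WN}. \hf

\section{Construction of near optimal controls}\label{s2}

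A \emph{modulus} is a continuous, concave, nondecreasing function $\w$ on $[0,\infty)$ with $\w(0)=0$. Every modulus is subadditive. Let $H^\w$ be the set of functions $h$ on $Y$ with $|h(y)-h(z)|\le\w(|y-z|)$ for all $y,z$, and put
\[
E_N(\w):=\max_{h\in H^\w}\dist(h,D_N),
\]
the distance being uniform. The set $\{h\in H^\w\mid h(y_0)=0\}$ is compact. Hence the maximum is attained, and $E_N(\w)\to0$ by Dini's theorem. We write $\varepsilon_N$ for $E_N(\w)$ when $\w(r)=r$. For $y\in Y$ and $v\in U_0$, let $P(y,v)$ be a point of $A(y)$ nearest to $v$.

Take a modulus $\w$ and any solution \eqref{atoms} of \eqref{P}. Write $f_j:=f(y_j,u_j)$ and $g_j:=g(y_j,u_j)$.

\medskip
1. Solve the equations
\begin{equation}\label{w}
w_j=g_j+\a\min_k\{w_k+\w(|f_j-y_k|)\},\qquad j=1,\dots,K.
\end{equation}
The right-hand side is a contraction of $\R^K$ in the maximum norm, so there is exactly one solution. Define
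\begin{equation}\label{Phi}
\Phi^N(y):=\min_k\{w_k+\w(|y-y_k|)\},
\end{equation}
and let $j(y)$ be an index attaining this minimum.

2. Put $j_0:=j(y_0)$ and $j_{t+1}:=j(f_{j_t})$. The \emph{reference sequence} is
\[
(\hy^N(t),\hu^N(t)):=(y_{j_t},u_{j_t}).
\]

3. Define an admissible process by $y^N(0):=y_0$ and
\begin{equation}\label{proc}
u^N(t):=P(y^N(t),\hu^N(t)),\qquad y^N(t+1):=f(y^N(t),u^N(t)).
\end{equation}
Denote its cost by $V^N(y_0)$.

\medskip
Dynamic programming over finitely many transitions, with a penalty for jumps between them, is due to Fonteneau, Murphy, Wehenkel and Ernst \cite{FMWE}. Functions of the form \eqref{Phi} and the associated feedbacks were used by Pazis and Parr \cite{PP1}, \cite{PP2}. The near optimality guarantees in those papers require a sufficiently dense sample of transitions. The atoms in \eqref{atoms} need not be dense anywhere. The new point is that the constraints \eqref{WN} take the place of density (Proposition \ref{P3} below).

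\medskip
ASSUMPTION II: \emph{Let $(\by,\bu)$ be an optimal process, let $t\in\T$, and let $(y^k,u^k)$ be admissible processes with $u^k(s)\to\bu(s)$ for all $s<t$. Then}
\[
\dist\big(\bu(t),A(y^k(t))\big)\to0\quad\text{as }k\to\infty.
\]

All processes here start at $y_0$, so $y^k(t)\to\by(t)$ automatically. The main result of this section follows.

\begin{theorem}\label{T1}
Apply the construction with $\w(r)=\kappa_Nr$, where $\kappa_N>0$, $\kappa_N\to\infty$ and $\kappa_N\varepsilon_N\to0$.

{\rm(i)} Every subsequence of $(\hy^N,\hu^N)$ has a further subsequence that converges, at each $t$, to an optimal process.

{\rm(ii)} If Assumption II holds, the same is true of the admissible processes $(y^N,u^N)$, and
\[
\lim_{N\to\infty}V^N(y_0)=V(y_0).
\]
If, moreover, the optimal process $(\by,\bu)$ is unique, then $y^N(t)\to\by(t)$ and $u^N(t)\to\bu(t)$ for all $t\in\T$.
\end{theorem}

One may take $\kappa_N=(\varepsilon_N+1/N)^{-1/2}$, which depends only on the test spaces. We prove the theorem after two propositions. The first shows that it applies to every problem covered by \cite[Theorem 4.1]{GPS}.

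\begin{proposition}\label{P2}
Assumption II holds in each of the following cases:

{\rm(a)} $A(\cdot)$ is lower semicontinuous at all points of all optimal trajectories;

{\rm(b)} $U_0$ is finite;

{\rm(c)} the optimal process is unique and $V$ is continuous at the points of its trajectory;

{\rm(d)} the hypotheses of \cite[Theorem 4.1]{GPS} are satisfied.
\end{proposition}

{\bf Proof.} Case (a) is immediate. In case (b), $y^k(t)=\by(t)$ for large $k$.

In case (c), replace $(y^k,u^k)$ from time $t$ on by an optimal process starting at $y^k(t)$. The costs of the new processes tend to $V(y_0)$. By compactness and uniqueness, these processes converge to $(\by,\bu)$. Their controls at time $t$ belong to $A(y^k(t))$ and tend to $\bu(t)$.

In case (d), all optimal processes have the same occupational measure, since each such measure solves the infinite dimensional LP problem \cite{GPS1}. Suppose that two optimal processes first differ at time $t$, using $u'\ne u''$ at a common state $z$. Follow their common part up to time $t$. Afterwards use a stationary feedback along which $R_V=0$ and whose value at $z$ is $u'$ in one case and $u''$ in the other. By \eqref{tel} we get two optimal processes, and their occupational measures give different masses to $(z,u')$. Hence the optimal process is unique.

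The feedback \eqref{greedy} takes values in $A(y)$ and has a Lipschitz constant $C$ on $Q_t\cap Y$ that does not depend on $N$. By the conclusion of \cite[Theorem 4.1]{GPS}, its value at $\by(t)$ tends to $\bu(t)$. Letting $N\to\infty$, we obtain $\dist(\bu(t),A(y))\le C|y-\by(t)|$ for $y\in Q_t\cap Y$. \hf

For the reference sequence, define the jumps
\[
e^N(0):=|\hy^N(0)-y_0|,\qquad e^N(t+1):=|\hy^N(t+1)-f(\hy^N(t),\hu^N(t))|.
\]

\begin{proposition}\label{P3}
For any modulus $\w$ we have $\Phi^N\in H^\w$ and
\begin{equation}\label{key}
\sum_{t=0}^\infty\a^t\big[g(\hy^N(t),\hu^N(t))+\w(e^N(t))\big]=\Phi^N(y_0)\le\VN+\frac{2E_N(\w)}{1-\a}.
\end{equation}
\end{proposition}

{\bf Proof.} By subadditivity, each function under the minimum in \eqref{Phi} is in $H^\w$, and therefore so is $\Phi^N$. Equations \eqref{w} read
\begin{equation}\label{w2}
w_j=g_j+\a\Phi^N(f_j).
\end{equation}
With $x_0:=y_0$ and $x_{t+1}:=f_{j_t}$, this gives
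\[
\Phi^N(x_t)=g_{j_t}+\w(e^N(t))+\a\Phi^N(x_{t+1}).
\]
Multiplying by $\a^t$ and summing, we obtain the equality in \eqref{key}.

Consider the linear functional
\[
\Lambda(h):=(1-\a)h(y_0)+\sum_{j=1}^K\beta_j\big[\a h(f_j)-h(y_j)\big],\qquad h\in C(Y).
\]
Its norm is at most $2$, and it vanishes on $D_N$ by \eqref{WN}. Thus $\Lambda(\Phi^N)\le2E_N(\w)$. From $\Phi^N(y_j)\le w_j$ and \eqref{w2} we get
\[
0\le\sum_{j=1}^K\beta_j\big[g_j+\a\Phi^N(f_j)-\Phi^N(y_j)\big]=(1-\a)\big(\VN-\Phi^N(y_0)\big)+\Lambda(\Phi^N),
\]
and the inequality in \eqref{key} follows. \hf

{\bf Proof of Theorem \ref{T1}.} Here $E_N(\w)=\kappa_N\varepsilon_N$. By \eqref{key} and Proposition \ref{P1}(i),
\begin{equation}\label{pen}
\sum_{t=0}^\infty\a^t\big[g(\hy^N(t),\hu^N(t))+\kappa_Ne^N(t)\big]\le V(y_0)+\frac{2\kappa_N\varepsilon_N}{1-\a}.
\end{equation}
Since $g$ is bounded and $\kappa_N\to\infty$, we have $e^N(t)\to0$ for every $t$. From any subsequence we can select one along which $(\hy^N,\hu^N)$ converges pointwise to a sequence $(\by,\bu)$ in $G$. The jumps vanish in the limit, so $(\by,\bu)$ is admissible. By \eqref{pen}, its cost is at most $V(y_0)$. This proves (i).

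Along the same subsequence, suppose that $u^N(s)\to\bu(s)$ for all $s<t$; for $t=0$ this is vacuous. Then $y^N(t)\to\by(t)$. By \eqref{proc} and Assumption II,
\begin{align*}
d(u^N(t),\hu^N(t))&=\dist\big(\hu^N(t),A(y^N(t))\big)\\
&\le d(\hu^N(t),\bu(t))+\dist\big(\bu(t),A(y^N(t))\big)\to0.
\end{align*}
So $u^N(t)\to\bu(t)$. By induction, $(y^N,u^N)$ converges pointwise to $(\by,\bu)$, and its cost tends to $V(y_0)$. Since the initial subsequence was arbitrary, all statements of (ii) follow. \hf

\section{Error estimates and stationary feedbacks}\label{s3}

We call a modulus $\w$ \emph{compatible} if
\begin{equation}\label{comp}
g(y,u)-g(z,v)+\a\w(|f(y,u)-f(z,v)|)\le\w(|y-z|)
\end{equation}
whenever $(z,v)\in G$, $y\in Y$ and $u=P(y,v)$. We call the problem \emph{$(L,\ell)$-Lipschitz}, where $L,\ell>0$, if for all such points
\[
|f(y,u)-f(z,v)|\le L|y-z|,\qquad|g(y,u)-g(z,v)|\le\ell|y-z|.
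\]
For constant $A(\cdot)$ this is Lipschitz continuity of $f$ and $g$ in $y$. It also holds, with some constants, if $f$ and $g$ are Lipschitz and $A(\cdot)$ is Lipschitz in the Hausdorff metric. With $\rho:=\operatorname{diam}Y$, define the modulus
\begin{equation}\label{wL}
\w_L(r):=\sum_{t=0}^\infty\a^t\min\{L^tr,\rho\}.
\end{equation}
It satisfies
\begin{equation}\label{fe}
\w_L(r)=r+\a\w_L(Lr),\qquad0\le r\le\rho.
\end{equation}

\begin{theorem}\label{T2}
{\rm(i)} If $A(\cdot)$ is continuous in the Hausdorff metric, a compatible modulus exists. If the problem is $(L,\ell)$-Lipschitz, then $\ell\w_L$ is compatible.

{\rm(ii)} If the construction is applied with a compatible modulus $\w$, then for every $N$
\begin{equation}\label{est}
\VN\le V(y_0)\le V^N(y_0)\le\Phi^N(y_0)\le\VN+\frac{2E_N(\w)}{1-\a}.
\end{equation}
The same inequalities hold for the cost of the stationary feedback
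\begin{equation}\label{pi}
\pi^N(y):=P(y,u_{j(y)}),
\end{equation}
and for the cost of any feedback given by \eqref{greedy} with $\Phi^N$ in place of $\psi^N$.
\end{theorem}

{\bf Proof.} (i) For the points in \eqref{comp}, $d(u,v)$ is at most the Hausdorff distance between $A(y)$ and $A(z)$. The maps $A$, $f$, $g$ are uniformly continuous. Hence $|f(y,u)-f(z,v)|$ and $|g(y,u)-g(z,v)|$ are majorized by a bounded function of $|y-z|$ that tends to $0$ at $0$. Passing to its least concave majorant, we may take this function to be a bounded modulus $\sigma$. Let $\sigma^{(t)}$ be its $t$-fold iterate. Then $\w:=\sum_{t\ge0}\a^t\sigma^{(t+1)}$ is a modulus with $\w=\sigma+\a\,\w\circ\sigma$, which implies \eqref{comp}. The Lipschitz case follows from \eqref{fe}.

(ii) Only the third inequality in \eqref{est} remains to be proved. Put
\[
b_t:=w_{j_t}+\w(|y^N(t)-y_{j_t}|),
\]
so that $b_0=\Phi^N(y_0)$. By subadditivity and the choice of $j_{t+1}$,
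\[
b_{t+1}\le\Phi^N(f_{j_t})+\w(|y^N(t+1)-f_{j_t}|).
\]
Together with \eqref{comp} and \eqref{w2}, this gives
\[
g(y^N(t),u^N(t))+\a b_{t+1}\le g_{j_t}+\a\Phi^N(f_{j_t})+\w(|y^N(t)-y_{j_t}|)=b_t.
\]
The sequence $b_t$ is bounded, so summation yields $V^N(y_0)\le b_0$.

Next, let $j=j(y)$ and $u=\pi^N(y)$. Since $\Phi^N\in H^\w$, \eqref{comp} gives
\[
g(y,u)+\a\Phi^N(f(y,u))\le g_j+\a\Phi^N(f_j)+\w(|y-y_j|)=\Phi^N(y).
\]
That is,
\begin{equation}\label{super}
R_{\Phi^N}(y,\pi^N(y))\le0\qquad\forall\,y\in Y.
\end{equation}
The same then holds for any minimizer of $R_{\Phi^N}(y,\cdot)$. By \eqref{tel}, both feedbacks cost at most $\Phi^N(y)$ from any initial state $y$. \hf

The bound $V(y_0)-\VN\le2\dist(V,D_N)/(1-\a)$ on the optimal values goes back to de Farias and Van Roy \cite{dFVR}. Estimate \eqref{est} has the same form, but it bounds the cost of an admissible control.

\begin{corollary}\label{C1}
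Let the problem be $(L,\ell)$-Lipschitz, let $\w=\ell\w_L$, and let $D_N$ contain the polynomials of degree at most $n$ in each variable, $n\ge2$. Then
\[
V^N(y_0)-V(y_0)\le C\ell\cdot
\begin{cases}
n^{-1},&\a L<1,\\
n^{-1}\log n,&\a L=1,\\
n^{-\log(1/\a)/\log L},&\a L>1,
\end{cases}
\]
where $C$ depends only on $Y$, the norm, $\a$ and $L$. The same holds for the feedbacks of Theorem \ref{T2}.
\end{corollary}

{\bf Proof.} McShane's formula $\min_{z\in Y}\{h(z)+\w(|y-z|)\}$ extends any $h\in H^\w$, with the same modulus, to a cube containing $Y$. By Jackson's theorem on the cube (see \cite{Lor}), $E_N(\w)\le C'\w(1/n)$. If $\a L<1$, then $r\le\w_L(r)\le r/(1-\a L)$ for $r\le\rho$. If $\a L\ge1$, split \eqref{wL} at the first $T$ with $L^Tr\ge\rho$:
\[
\w_L(r)=r\sum_{t<T}(\a L)^t+\frac{\rho\a^T}{1-\a}.
\]
As $r\to0$, this has exact order $r\log(1/r)$ for $\a L=1$, and $r^{\log(1/\a)/\log L}$ for $\a L>1$. Now apply \eqref{est}. \hf

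If the optimal decisions are strictly separated from the others, a finite $N$ suffices on the whole infinite horizon.

\begin{proposition}\label{P4}
Let $\w$ be a fixed compatible modulus and let $(\by,\bu)$ be optimal. Suppose that $R_V(\by(t),u)\ge\eta>0$ for all $t$ and all $u\in A(\by(t))\setminus\{\bu(t)\}$. Then, for all large $N$, the feedback $\pi^N$ generates exactly the process $(\by,\bu)$.
\end{proposition}

{\bf Proof.} Starting from $y$, apply the projections $P$ of the controls of an optimal process that starts at $z$. Summing \eqref{comp} along these two processes gives $V(y)-V(z)\le\w(|y-z|)$. So $\Delta:=\Phi^N-V$ belongs to $H^{2\w}$. By \eqref{super}, $\Delta\ge0$ and
\begin{equation}\label{gap}
R_V(y,\pi^N(y))+\a\Delta(f(y,\pi^N(y)))\le\Delta(y).
\end{equation}
In particular, $\Delta(\by(t))<\eta$ implies $\pi^N(\by(t))=\bu(t)$.

Choose $r>0$ with $2\w(r)<\eta/2$. By total boundedness, there is $T$ such that every $\by(t)$ is within $r$ of one of $\by(0),\dots,\by(T)$. For large $N$, \eqref{est} gives $\Delta(y_0)<\a^T\eta/2$. Induction with \eqref{gap} shows that $\Delta(\by(s))\le\a^{-s}\Delta(y_0)<\eta/2$ for $s\le T$. Hence $\Delta(\by(t))<\eta$ for all $t$. \hf

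\section{An example}\label{s4}

Besides \eqref{greedy}, a heuristic algorithm is proposed in \cite[Section 6]{GPS}. It applies the control of the atom in \eqref{atoms} whose state is nearest to the current one. Both rules fail in the example below, whichever LP solutions are used. We take the heuristic as stated there, without discarding atoms of small weight.

\medskip
{\bf Example.} Let $Y=U_0=U(y)=[-1,1]$, $y_0=0$, $\a\in(0,1)$ and
\[
f(y,u)=\max\{u,0\},\qquad g(y,u)=2(1+u)+\min\{u,0\}\,|y|.
\]
For $h(y)=-|y|$ we have $R_h=(1+u)(2+|y|)$ if $u\le0$, and $R_h\ge2$ if $u\ge0$. Hence $V(y)=-|y|$, the only optimal process is $(\by,\bu)\equiv(0,-1)$, and any process with $u(0)\ge0$ costs at least $V(0)+2$.

The data are Lipschitz and the reachable set is $[0,1]$. A solution of the infinite dimensional LP problem is supported in $\{R_V=0\}=\{u=-1\}$, and its constraints then force it to be $\delta_{(0,-1)}$. Thus (H1) holds.

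\begin{proposition}\label{P5}
In this example, let $D_N$ consist of the polynomials of degree less than $N$, where $N\ge3$. Then \eqref{D} has solutions. For each of them, every minimizer in \eqref{greedy} at $y_0$ is positive. For each solution \eqref{atoms} of \eqref{P}, every atom whose state is nearest to $y_0$ has a positive control. So both rules lose at least $2$ for every $N\ge3$.
\end{proposition}

{\bf Proof.} Among the constraints with $u\le0$, the one with $u=-1$ is strictly the strongest. Therefore $\psi$ is feasible in \eqref{D} if and only if
\begin{gather}
\psi(y)\le-|y|+\a\psi(0)\qquad\forall\,y\in Y,\label{c1}\\
\max_Y\psi\le b(\psi):=\min_{0\le u\le1}\{2(1+u)+\a\psi(u)\}.\label{c2}
\end{gather}
The constant $c:=-1/(1-\a)$ is feasible and satisfies \eqref{c2} strictly. A feasible $\psi$ with $\psi(0)\ge c$ satisfies $(c-4)/\a\le\psi\le0$ on $[0,1]$. Such polynomials form a compact set, so a solution exists.

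Let $\psi$ be any solution. Then $\psi(0)<0$, since a differentiable function with $\psi(0)=0$ violates \eqref{c1}. We claim that \eqref{c2} is an equality. For $0<\tau<-\psi(0)$, the polynomial
\[
q(y):=-\tau-\frac{y^2}{4(1-\a)\tau}
\]
satisfies \eqref{c1} and $q(0)>\psi(0)$. If \eqref{c2} were strict, $(1-s)\psi+sq$ would be feasible for small $s>0$, contradicting optimality. This proves the claim. In particular $c$ is not a solution, so $\psi(0)>c$.

By \eqref{c1} and $\psi(0)<0$, we have $\psi(y)<\a\psi(0)$ for every $y$. Hence, for $u\le0$,
\[
b(\psi)=\max_Y\psi<\a\psi(0)\le g(0,u)+\a\psi(f(0,u)).
\]
This proves the statement about \eqref{greedy}.

By Proposition \ref{P1}(ii), every atom is of one of two kinds. It is either $(y',-1)$ with equality in \eqref{c1} at $y'$, or $(y^*,u^*)$ with $u^*>0$ and $\psi(y^*)=\max_Y\psi$. The second kind does occur. Otherwise \eqref{WN} with the test function $y^2$ would give $\gamma^N=\delta_{(0,-1)}$, and then $\psi(0)=\VN=0$.

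A point $y'$ of the first kind is nonzero and does not maximize $\psi$. Indeed, if $0<|y'|<1$, tangency in \eqref{c1} gives $|\psi'(y')|=1$. If $|y'|=1$, then $\psi(y')=-1+\a\psi(0)<\psi(0)$ because $\psi(0)>c$. Consequently,
\[
-|y'|+\a\psi(0)=\psi(y')<\psi(y^*)\le-|y^*|+\a\psi(0),
\]
and so $|y^*|<|y'|$. \hf

In this example $\w(r)=r$ is compatible, and $\pi^N(0)$ is either $-1$ or positive. Once $\varepsilon_N<1-\a$, estimate \eqref{est} excludes a loss of $2$. The feedback \eqref{pi} is then exactly optimal from $y_0$.

\section{Sharpness of Theorems \ref{T1} and \ref{T2}}\label{s5}

A lower bound makes sense only for methods with limited information, since a method that knows all the data can solve \eqref{oc} directly. By the \emph{$N$-th LP data} of a problem we mean:
\begin{itemize}
\item $Y$, $U_0$, $f$, $\a$, $y_0$, $N$ and $D_N$;
\item the sets of all solutions of \eqref{P} and of \eqref{D};
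\item the values of $g$ on the supports of all solutions of \eqref{P};
\item the set $A(y_0)$ and the function $g(y_0,\cdot)$.
\end{itemize}
An \emph{extraction rule} is any map that assigns a first control $u(0)\in A(y_0)$ to these data. The later controls are unrestricted. With a fixed modulus and fixed ways of selecting solutions and breaking ties, all the constructions discussed above are extraction rules.

\begin{theorem}\label{T3}
Let $Y=[0,1]^m$ with the maximum norm, let $\a\in(0,1)$ and $L>0$, and let $D_N\subset C(Y)$ be any space of dimension at most $N$ containing the constants. Then
\begin{equation}\label{width}
E_N(\w_L)\ge\tfrac12\,\w_L(N^{-1/m}).
\end{equation}
Moreover, there are two $(L,1)$-Lipschitz problems with $A(y)\equiv U_0$ that have the same $N$-th LP data and the following property. For each $u\in U_0$, in at least one of the problems, every admissible process with $u(0)=u$ satisfies
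\[
J-V(y_0)\ge\frac{\a^2(1-\a)^2}{96(1+L)}\,E_N(\w_L).
\]
\end{theorem}

Thus, for every test space, the bound \eqref{est} is the best worst-case bound for extraction rules on this class, up to a factor depending only on $\a$ and $L$. By \eqref{width}, the three rates of Corollary \ref{C1} are sharp, and no test space of dimension $(n+1)^m$ gives a better order in $n$ than the polynomials. The two problems depend on $D_N$. In the next theorem, one problem serves for all $N$.

\begin{theorem}\label{T4}
Let $Y=[-1,1]$ and $\a\in(0,1)$. For any test spaces $D_N$ and any extraction rule, there is a problem satisfying Assumption I, with linear $f$ and $g$, reachable set $Y$ and a unique optimal process, on which the rule fails for every $N$. Namely, each admissible process that begins with the control chosen from the $N$-th LP data satisfies $J\ge V(y_0)+\a$.
\end{theorem}

Both proofs are adversary arguments of the kind used in information-based complexity (compare \cite{CT}). They rest on a lemma that describes changes of the problem which the LP solutions do not detect.

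\begin{lemma}\label{L1}
Consider two problems with the same $Y,U_0,f,\a,y_0,D_N$, with graphs $G\subset G'$, and with costs $g,g'$ such that $g'\le g$ on $G$. Let
\[
Z:=(G'\setminus G)\cup\{(y,u)\in G\mid g'(y,u)<g(y,u)\},
\]
and let $R'_\psi$ denote $R_\psi$ for the second problem. Suppose that \eqref{D} has solutions for the first problem and that each of them satisfies $R'_\psi>0$ on $Z$. Then the two problems have the same solutions of \eqref{D} and of \eqref{P}, and the supports of the latter do not meet $Z$.
\end{lemma}

{\bf Proof.} A function feasible in the second dual problem is feasible in the first. Every solution of the first is feasible in the second. So the dual solutions coincide. Fix one of them, $\psi$. The zero sets of $R_\psi$ in $G$ and of $R'_\psi$ in $G'$ both avoid $Z$, and hence they are equal. It remains to use Proposition \ref{P1}(ii). \hf

{\bf Proof of Theorem \ref{T3}.} Write $\w=\w_L$, $E=E_N(\w)$ and $M=\w(1)$. Then $1\le M\le1/(1-\a)$ and $E\le M/2$.

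Inequality \eqref{width} is a classical width estimate (see \cite{Lor}); we recall the argument. Let $k=\lfloor N^{1/m}\rfloor$. The grid of step $1/k$ has more than $N$ points $x$. So there are numbers $c_x$ with $\sum|c_x|=1$ and $\sum c_x\psi(x)=0$ for all $\psi\in D_N$. The values $\frac12\w(1/k)\operatorname{sign}c_x$ extend by McShane's formula to a function in $H^\w$. Its distance from $D_N$ is at least $\frac12\w(1/k)$. In particular, $E>0$.

\emph{Step 1: a function far from $D_N$.} Take $h\in H^\w$ with $\dist(h,D_N)=E$ and $0\le h\le M$. Let $\xi(y)$ be the first coordinate of $y$, and put
\[
\chi:=\min\{1,\max\{0,3\xi-1\}\}.
\]
One of $\chi h$ and $(1-\chi)h$ is at distance at least $E/2$ from $D_N$. Replacing $\xi$ by $1-\xi$ turns $\chi$ into $1-\chi$, so we may assume that it is $\chi h$. Let $F_0:=\w(\min\{\xi,1/6\})$. One of the functions $F_0$ and $F_0-\chi h$, which we call $F$, satisfies
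\[
\dist(F,D_N)\ge E/4.
\]
Let $p(s)$ be the point with $\xi=s$ and all other coordinates zero. Then $|F|\le M$ and $F(p(s))=\w(s)$ for $0\le s\le1/6$. Also, $F$ attains its maximum $\bar F:=\w(1/6)$ at all points of the slab $B:=\{1/6\le\xi\le1/3\}$.

With $C:=12M(1+L)$ and $r:=|y-z|$, we claim that
\begin{equation}\label{F}
F(y)-F(z)\le Cr+\a\w(\min\{Lr,1/6\}).
\end{equation}
If $(1+L)r\ge1/6$, then $Cr\ge2M$ and \eqref{F} holds. Otherwise $r<1/6$ and $Lr<1/6$. Then both points lie in $\{\xi\le1/3\}$, where $F=F_0$, or both lie in $\{\xi\ge1/6\}$, where $F_0$ is constant. In either case, by \eqref{fe},
\[
F(y)-F(z)\le\w(r)+3Mr=(1+3M)r+\a\w(Lr),
\]
which implies \eqref{F}.

\emph{Step 2: a problem with value function $F$.} Take the control space $\{1,2\}\times Y$ and define
\begin{align*}
f(y,(1,z))&:=p(\min\{L|y-z|,1/6\}),&g(y,(1,z))&:=F(z)+C|y-z|,\\
f(y,(2,x))&:=x,&g(y,(2,x))&:=\bar F-\a F(x).
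\end{align*}
This problem is $(L,C)$-Lipschitz. By \eqref{F}, $R_F(y,(1,z))\ge0$, with equality for $z=y$. Also $R_F(y,(2,x))=\bar F-F(y)\ge0$. So its value function is $F$.

The feasible set $S$ of \eqref{D} is closed, is nonempty, and does not depend on $y_0$. For $\psi\in S$ put $e_\psi:=F-\psi\ge0$. Then
\begin{equation}\label{jump}
R_\psi(y,(2,x))=e_\psi(y)-\a e_\psi(x),\qquad y\in B,\ x\in Y.
\end{equation}
Since $D_N$ contains the constants, it follows that
\[
e_\psi(y)\ge\a\max_Ye_\psi\ge2\a\dist(F,D_N)\ge\a E/2,\qquad y\in B.
\]
The first of these inequalities shows that minimizing sequences for $e_\psi(y)$ over $(y,\psi)\in B\times S$ are bounded. So the minimum $e_*\ge\a E/2$ is attained. We take as $y_0$ the first component of a minimizer. For this initial state \eqref{D} has solutions, and each of them satisfies $e_\psi(y_0)=e_*\le e_\psi(y)$ for all $y\in B$.

Form $U_0$ by adding an isolated control $u_*$ with the same dynamics and cost as $(2,y_0)$. This changes neither the value function nor $S$. Put $\nu:=\a(1-\a)E/4$. By \eqref{jump}, every solution $\psi$ of \eqref{D} satisfies
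\begin{equation}\label{slack}
R_\psi(y,u_*)\ge(1-\a)e_*\ge2\nu,\qquad y\in B.
\end{equation}

\emph{Step 3: two undetected changes.} The slab $B$ contains three disjoint open slabs of width $1/18$. Choose two that do not contain $y_0$. Let $\tau_1,\tau_2$ be the tent functions of $\xi$, of height $1$ and Lipschitz constant $36$, that are positive exactly on these two slabs. Problem $i$ is obtained by replacing $g(y,u_*)$ with $g(y,u_*)-\nu\tau_i(y)$. It is $(L,C)$-Lipschitz, because $36\nu\le9M/8\le C$. By \eqref{slack}, Lemma \ref{L1} and the equalities $\tau_i(y_0)=0$, problems 1 and 2 have the same $N$-th LP data.

By \eqref{tel}, the cost of a process in problem $i$ is
\[
F(y_0)+\sum_{t=0}^\infty\a^t\big[R_F(y(t),u(t))-\nu\tau_i(y(t))1_{\{u(t)=u_*\}}\big],
\]
where $R_F\ge0$ refers to the problem of Step 2. Take $x$ with $\tau_i(x)=1$. The process that alternates the controls $(2,x)$ and $u_*$ costs $F(y_0)-\nu\a/(1-\a^2)$.

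Now fix $u\in U_0$ and choose $i$ with $\tau_i(f(y_0,u))=0$. For a process with $u(0)=u$, negative terms can occur in the sum only for $t\ge2$. They never occur at two consecutive times, because $u_*$ leads to $y_0$. So the cost is at least $F(y_0)-\nu\a^2/(1-\a^2)$, and the loss is at least $\nu\a/(1+\a)\ge\nu\a/2$.

Finally, divide both costs by $C$. The problems become $(L,1)$-Lipschitz, their LP data still coincide, and the loss is at least
\[
\frac{\nu\a}{2C}=\frac{\a^2(1-\a)E}{96M(1+L)}\ge\frac{\a^2(1-\a)^2}{96(1+L)}E.
\]
\hf

{\bf Proof of Theorem \ref{T4}.} Let $y_0=-1$ and $U_0=[-1,1]\times[-1,2]$. For $u=(x,c)$ put $f(y,u)=x$ and $g(y,u)=c$. A problem is then specified by its compact graph. Let $X\subset[0,1]$ be the middle-thirds Cantor set, and let $G_0$ consist of the pairs
\[
(y,(y_0,1)),\ y\in Y;\qquad(y_0,(x,0)),\ x\in X;\qquad(y_0,(x,2)),\ x\in Y.
\]

For any graph containing $G_0$, the constant $-1/(1-\a)$ is feasible in \eqref{D}. Any feasible $\psi$ with $\psi(y_0)\ge-1/(1-\a)$ satisfies
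\[
-\frac3{\a(1-\a)}\le\frac{\psi(y_0)-2}\a\le\psi\le\frac1{1-\a}.
\]
So \eqref{D} has solutions, and they lie in a compact subset of $D_N$ that does not depend on the graph. Choose $r_N>0$ such that $|\psi(y)-\psi(z)|<2^{-N-1}$ for all $\psi$ in this subset and all $y,z$ with $|y-z|\le r_N$.

Call the closed intervals that occur in the construction of $X$ \emph{basic}. Put $I_0:=[0,1]$ and $x_0:=y_0$. At stage $N\ge1$, choose a basic interval $I_N\subsetneq I_{N-1}$ of length at most $r_N$ that does not contain $x_{N-1}$. Let $p_N\notin X$ be its midpoint, and set
\[
G_N:=G_{N-1}\cup\{(p_N,(y_0,-2^{-N}))\}.
\]
Let $(x_N,c_N)$ be the control that the rule chooses from the $N$-th LP data of the problem with graph $G_N$.

The intervals $I_N$ have one common point $p_\infty\in X$. The points $p_N$ are distinct and tend to $p_\infty$, and $x_N\ne p_\infty$ for all $N$. Define the final problem by the compact graph
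\[
G:=\bigcup_{N}G_N\cup\{(p_\infty,(y_0,0))\}.
\]
It satisfies Assumption I, and its reachable set is $Y$.

Let $\psi\in D_N$ solve \eqref{D} for the graph $G_N$. For $y\in I_N$,
\[
\psi(y)<\psi(p_N)+2^{-N-1}\le-2^{-N-1}+\a\psi(y_0).
\]
Every pair in $G\setminus G_N$ has the form $(y,(y_0,c))$ with $y\in I_N$ and $c\ge-2^{-N-1}$. So $R_\psi>0$ on $G\setminus G_N$. None of these pairs has the state $y_0$, and by Lemma \ref{L1} the graphs $G$ and $G_N$ give the same $N$-th LP data. The rule therefore chooses $(x_N,c_N)$ in the final problem as well.

By the criterion stated after \eqref{tel}, the value function of the final problem is given by $V(y_0)=V(p_\infty)=0$, $V(p_k)=-2^{-k}$, and $V=1$ elsewhere. The only optimal process alternates between $y_0$ and $p_\infty$. At $y_0$ we have
\[
R_V(y_0,(y_0,1))=1,\qquad R_V(y_0,(x,2))\ge2-\a/2,
\]
and $R_V(y_0,(x,0))=\a$ for $x\in X\setminus\{p_\infty\}$. Since $x_N\ne p_\infty$, identity \eqref{tel} shows that the loss is at least $\a$. \hf

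{\bf Remark.} The results above concern what can be recovered from a solution of \eqref{P}. They say nothing about the cost of finding that solution. For $\a L<1$ the optimal order $N^{-1/m}$ is the order familiar from discretization on $N$ states (see, e.g., \cite{Whitt}), so no worst-case advantage over grid methods is claimed. Exact optimality of $\gamma^N$ is not essential for the upper bounds. If a finitely supported $\gamma\in W_N$ satisfies $\int g\,d\gamma\le(1-\a)(\VN+\eta)$, the same proofs give \eqref{key} and \eqref{est} with $\eta$ added on the right.

\end{document}
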